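\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definitn}{Definition}
\newtheorem{remrk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{\tilde{\sigma}}

\begin{document}
\title{A Short Proof of the Joint OMP Guarantee for Compressive CSIT
Estimation in Multi-user Massive MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint orthogonal matching pursuit (J-OMP) recovers the sparse channels of
several users by voting on their common support and then completing each
support greedily. Rao and Lau bounded its normalized mean absolute error in
closed form. In this paper, we give a short proof of that bound with the same
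constants. One event, in which a threshold separates a correct index from all
incorrect ones, controls the vote, the greedy selection and the rule against
stopping early. It also yields smaller bounds on the support recovery
failures. Our error analysis accounts for the dependence between the selected
support and the noise, which the original argument omits. Two examples show
that the original statements fail if read without the conditions made explicit
here.
\end{abstract}

\section{Introduction}

A massive MIMO base station needs channel state information at the transmitter
(CSIT), and under frequency-division duplexing this information costs both
pilots and feedback. The cost falls when the channels are sparse and their
supports overlap. Rao and Lau \cite{RL} designed the J-OMP algorithm for this
situation. Their main result is a closed-form bound on the normalized mean
absolute error (NMAE), given in three parts. Theorems 1 and 2 of \cite{RL}
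bound the probabilities of missing the common and individual supports, and
Theorem 3 converts these probabilities into an error bound. The proof uses nine
lemmas, and we are not aware of another one.

Its method goes back to the average-case analyses of simultaneous OMP in
\cite{GRSV,ER}: fix the set of indices already selected, compare correlations by
Gaussian concentration, and take a union bound over that set. We keep this
outline. Voting between greedy algorithms is analyzed in \cite{SCS,AKN} for
other models and algorithms. In \cite{GE}, the error of greedy estimators is
controlled through the largest correlation between the noise and a small set of
columns, a device that we also borrow. Two issues are specific to J-OMP.
\begin{itemize}
\item \textbf{How to control its several decision rules at once.} In \cite{RL},
missing votes, false votes, greedy selections and early stopping are estimated
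separately. We observe that they all follow from one separation event
(Lemma~\ref{lem:sep}). A user for whom it occurs casts the desired vote and no
false vote, so one binomial count settles the election. A correlation above the
threshold forces a large residual, so early stopping needs no estimate of its
own. The analysis of ranks, the second binomial tail and the event on the
weakest channel path all disappear.
\item \textbf{How to pass from supports to errors.} In \cite[App.~D]{RL}, the
noise is averaged as though the selected support were independent of it. This
step is invalid, and the resulting inequality can fail at low SNR. We show that
the hypotheses of \cite[Thm.~1]{RL} already make the effect of selection small
enough to preserve the constants.
\end{itemize}
The simplification lies in the first item, and the second is a repair.
Section~II gives the model, Section~III the support bounds, and Section~IV the
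main theorem. Section~V contains the two counterexamples. The proofs are in the
Appendix and use no result of \cite{RL}.

\textit{Notations}: $\bX_V$ and $\bH^V$ consist of the columns of $\bX$ and the
rows of $\bH$ indexed by $V$, and $\bx_j$ is the $j$-th column of $\bX$. We
write $(\cdot)^H$, $(\cdot)^\dagger$, $\|\cdot\|$ and $\|\cdot\|_F$ for the
conjugate transpose, pseudoinverse, spectral norm and Frobenius norm. Put
$\bQ_J=\bI-\bX_J\bX_J^\dagger$, $x_+=\max(x,0)$ and $f(x)=x-1-\ln x$. The symbol
$G_n$ denotes a sum of $n$ independent exponential variables of mean one. Thus
$n$ i.i.d.\ $\mathcal{CN}(0,v)$ entries have squared norm distributed as $vG_n$.

\section{System Model}

A base station with $M$ antennas sends $T$ pilots at SNR $P$ to $K$ users with
$N$ antennas each. After the scaling and unitary changes of basis in
\cite[Sec.~III]{RL}, which preserve relative errors, user $i$ reports
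\[
\bY_i=\bX\bH_i+\bW_i\in\mathbb{C}^{T\times N}.
\]
Here $\bX\in\mathbb{C}^{T\times M}$ is fixed, and $\bW_i$ has i.i.d.\
$\mathcal{CN}(0,\sigma^2)$ entries with $\sigma^2=M/(PT)$.

\begin{definitn}[Jointly Sparse Channels \cite{RL}]
The supports $\Omega_i\subseteq\{1,\dots,M\}$ are random and nonempty. Given the
supports, $\bH_i^{\Omega_i}$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries, the other
rows of $\bH_i$ vanish, and all the matrices $\bH_i,\bW_i$ are independent. The
common support is $\Omega_c=\bigcap_i\Omega_i$. Each index outside $\Omega_c$
lies in at most $\gamma K$ supports, where $\gamma<1$. For known integers
$s_c\le s$, the event
\[
\Lambda:\quad |\Omega_c|\ge s_c\ \text{ and }\ |\Omega_i|\le s\ \text{ for all }i
\]
has probability greater than $1-\varepsilon$.
\end{definitn}

\section{Joint CSIT Recovery}

\subsection{The J-OMP Algorithm}

Given a set $J$ of selected indices, the \emph{score} of index $j$ for user $i$ is
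\[
S_{ij}(J)=\|\bx_j^H\bQ_J\bY_i\|/\sqrt N .
\]
It is zero for $j\in J$. In these terms, \cite[Algorithm~2]{RL} with parameters
$0<\eta_1<1<\eta_2$ is as follows. Ties are broken arbitrarily among indices not
yet selected.
\begin{itemize}
\item \textbf{Step 1} (\emph{Initialization}): Set $J=\emptyset$.
\item \textbf{Step 2} (\emph{Voting}): Repeat $s_c$ times. Each user takes its
$s-|J|$ highest-scoring indices and votes for those with score at least
$\sqrt{\eta_1}$. An index with the most votes joins $J$. Call the final set
$\Omega_c^e$.
\item \textbf{Step 3} (\emph{Greedy Completion}): For each user, start from
$J=\Omega_c^e$. While $|J|<s$ and $\|\bQ_J\bY_i\|_F^2>\eta_2MN/P$, add an index
of highest score. Call the final set $\Omega_i^e$.
\item \textbf{Step 4} (\emph{Least Squares}): The estimate $\bH_i^e$ equals
$\bX_{\Omega_i^e}^\dagger\bY_i$ on the rows $\Omega_i^e$ and vanishes elsewhere.
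\end{itemize}

\subsection{Analysis of Support Recovery Probability}

\begin{definitn}[Restricted Isometry Constants]
$\delta_k$ is the maximum of $\|\bX_V^H\bX_V-\bI\|$ over $|V|\le k$. As in
\cite{RL}, the constants that appear are assumed to be less than one. We
abbreviate $\delta=\delta_s$.
\end{definitn}

The parameters of \cite{RL} can be written as
\begin{gather*}
a=\frac{1-2\delta}{1-\delta},\qquad b=\frac{\delta_{s+1}}{1-\delta},\qquad
\nu=\sqrt{\frac{(1+\delta_1)\eta_2M}{P}},\qquad
\vartheta=\frac{(1-\delta)P}{4\eta_2M},\\
\theta=\min\left\{\frac{a}{b+2\nu},\ \frac{a^2}{(\sqrt{\eta_1}+\nu)^2},\
\frac{(\sqrt{\eta_1}-\nu)^2}{b^2}\right\},\\
q=e^{-Nf(1/\theta)}+Me^{-Nf(\theta)},\qquad q_0=e^{-NTf(\eta_2)},\qquad
p=q+q_0+e^{-Nf(1/\theta)}.
\end{gather*}
The last entry of $\theta$ is $+\infty$ if $b=0$. Note that $a\le1-\delta$.
The two recovery events are $\Theta_c=\{\Omega_c^e\subseteq\Omega_c\}$ and
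$\Theta_i=\{\Omega_i^e=\Omega_i\}$. The failure bounds in Theorems 1 and 2 of
\cite{RL} are, respectively,
\[
U_c=2c_0\sum_{t=0}^{\lceil(1+\gamma)K/2\rceil}\binom Kt(1-p)^tp^{K-t},
\qquad
U_i=c_iq+q_0+s\,e^{-Nf(1/\vartheta)},
\]
where $c_0=\sum_{t=0}^{s_c}\binom st-1$ and $c_i=\sum_{t=s_c}^{s}\binom st-1$.

\begin{thm}[Common Support]\label{thm:c}
If $\theta>1$, $p<1$ and $\sqrt{\eta_1}>\nu$, then
$\Pr(\Theta_c\mid\Lambda)\ge1-\frac12U_c$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:c}.
\end{IEEEproof}

\begin{thm}[Individual Support]\label{thm:i}
If $\theta>1$, then
$\Pr(\Theta_c\setminus\Theta_i\mid\Lambda)\le\frac23(c_iq+q_0)$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:i}.
\end{IEEEproof}

\begin{remrk}[Relation to Theorems 1 and 2 of \cite{RL}]
The condition $\sqrt{\eta_1}>\nu$ says that the quantity squared in the last
entry of $\theta$ is positive. It is used tacitly in \cite[App.~B]{RL}, and
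Theorem 1 there is false without it (Section~\ref{sec:sign}).

Theorem 2 of \cite{RL} is stated conditionally on $\Theta_c$. Its proof uses
the unconditioned Gaussian laws, and so establishes
$\Pr(\Theta_c\setminus\Theta_i\mid\Lambda)\le U_i$. Theorem~\ref{thm:i} improves
this inequality, which is the one the error bound needs. Dividing by
$\Pr(\Theta_c\mid\Lambda)$ gives the conditional statement
$\Pr(\Theta_i\mid\Theta_c\Lambda)\ge1-U_i$ whenever
$\Pr(\Theta_c\mid\Lambda)\ge2/3$. We do not claim the conditional statement
otherwise.
\end{remrk}

\section{CSIT Estimation Quality}

Let $e_i=\|\bH_i-\bH_i^e\|_F/\|\bH_i\|_F$, so that $\E e_i$ is the NMAE.
Following \cite{RL}, put
\begin{gather*}
B=\sqrt{\frac{MNs}{PT(1-\delta)}}\,\frac{\Gamma(N-\frac12)}{\Gamma(N)},\qquad
\kappa=1+\frac{\delta_{2s}}{1-\delta},\qquad
\lambda=\sqrt{\frac{1+\delta_1}{1-\delta}},\\
C_i=\kappa\bigl(1-\Pr(\Theta_c\mid\Lambda)\bigr),\qquad
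E_i=\kappa\bigl(1-\Pr(\Theta_i\mid\Theta_c\Lambda)\bigr).
\end{gather*}

\begin{thm}[Main Theorem]\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:c}, every user satisfies
\begin{equation}\label{eq:closed}
\E e_i\le B+\kappa(U_c+U_i)+\varepsilon(1+\lambda).
\end{equation}
If $|\Omega_i|\ge2$ on $\Lambda$, which is automatic when $s_c\ge2$, then also
\begin{equation}\label{eq:exact}
\E e_i\le B+C_i+E_i+\varepsilon(1+\lambda).
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remrk}[Relation to Theorem 3 of \cite{RL}]
Inequality \eqref{eq:closed} is the full closed-form guarantee of \cite{RL},
namely its Theorem 3 with its Theorems 1 and 2 inserted. No constant is changed
and no support size is excluded. Inequality \eqref{eq:exact} is that Theorem 3
before the insertion. It is printed there with no condition on the SNR, and in
that generality it is false for every $s$ (Section~\ref{sec:snr}). Our proof of
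\eqref{eq:exact} uses $\theta>1$, $p<1$ and $|\Omega_i|\ge2$. We leave open
whether the last condition can be removed from \eqref{eq:exact}.
\end{remrk}

\section{Counterexamples to the Unrestricted Statements}

These examples are not used in the proofs.

\subsection{Common Support Recovery with a Low Threshold}\label{sec:sign}

Let $\bX=\bI_M$ with $M\ge4$, and let $K\ge2$, $s=2$, $s_c=1$, $\gamma=0$ and
$\Omega_i=\{M\}$ for all $i$. Take $P=100M$, $\eta_2=2$ and $\eta_1=\sigma^2/2$.
Then $\theta>1$ but $\sqrt{\eta_1}<\nu$. As $N\to\infty$, we have $p\to0$ and
$U_c\to0$. The squared scores tend to $1+\sigma^2$ at index $M$ and to
$\sigma^2>\eta_1$ elsewhere. So, with probability tending to one, each user
votes for $M$ and for one other index, which is uniform and independent across
users. With limiting probability $(M-1)^{1-K}>0$, a wrong index ties with $M$.
If ties go to the smaller index, or are broken uniformly at random, the bound
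$\Pr(\Theta_c\mid\Lambda)\ge1-U_c$ fails for large $N$.

\subsection{CSIT Estimation Quality at Low SNR}\label{sec:snr}

Fix $K$ and $s=s_c$, let $N=1$, and give all users the same support of size $s$.
Let $\bX$ be any matrix with unit columns and $\delta_{2s}\le1/2$ whose columns
include those of $\bI_T$. The right side of \eqref{eq:exact} is at most
$\sigma\sqrt{2\pi s}+O(1)$.

Choose $c$ with $\Pr(\max_i\|\bH_i\|\le c)\ge3/4$, and put
$L=\frac12\sigma\sqrt{\ln T}$. A noise entry has modulus above $L$ with
probability $T^{-1/4}$. Hence for large $T$, with probability at least $1/2$,
every user has $\|\bH_i\|\le c$ and at least $s$ such entries. The $s$ highest
initial scores of each user are then at least $L-2c$, which exceeds
$\sqrt{\eta_1}$ for large $\sigma$. The first winner $j$ received a vote from
some user $i$. As $\bX\bH_i^e$ is the projection of $\bY_i$ onto a space
containing $\bx_j$,
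\[
2\|\bH_i^e\|\ge\|\bX\bH_i^e\|\ge|\bx_j^H\bY_i|\ge L-2c,
\qquad\text{so}\qquad e_i\ge\frac{L}{2c}-2 .
\]
Therefore $\max_i\E e_i\ge\sigma\sqrt{\ln T}/(8cK)-1$. Taking $T$ large and then
$P$ small contradicts \eqref{eq:exact}.

\section{Conclusion}

The voting and greedy stages of J-OMP succeed for the same reason: a threshold
separates one correct index from all incorrect ones. A single estimate of this
event gives both support bounds. Together with a bound on the noise that is
uniform over supports, it proves the closed-form guarantee of Rao and Lau with
its original constants.

\appendix

In Appendices~\ref{app:c}--\ref{app:i} we condition on supports satisfying
$\Lambda$. The bounds are uniform in these supports and may be averaged over them.

\subsection{Proof of Theorem \ref{thm:c}}\label{app:c}

For a fixed set $J\subset\Omega_i$ and a fixed $l\in\Omega_i\setminus J$, define
the events
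\[
\mathcal N_i:\ \|\bW_i\|_F^2<\frac{\eta_2MN}{P},\qquad\qquad
\mathcal E_i(J,l,\tau):\ S_{il}(J)>\tau>S_{ij}(J)\ \text{ for all }j\notin\Omega_i .
\]

\begin{lemma}[Separation]\label{lem:sep}
If $\theta>1$ and $\sqrt\theta\,b+\nu\le\tau\le a/\sqrt\theta$, then
\[
\Pr(\overline{\mathcal N_i})\le\tfrac23q_0,\qquad
\Pr\bigl(\mathcal N_i\setminus\mathcal E_i(J,l,\tau)\bigr)\le\tfrac23q .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sep}.
\end{IEEEproof}

The last two entries of $\theta$, with $\sqrt{\eta_1}>\nu$, show that
$\tau=\sqrt{\eta_1}$ is allowed. Fix $J\subset\Omega_c$ with $|J|<s_c$, and fix
$l\in\Omega_c\setminus J$. Call user $i$ \emph{good} if $\mathcal E_i(J,l,\tau)$
occurs. Users are good independently, each with probability at least
$1-q-q_0\ge1-p$.

For a good user, the indices with score at least $\tau$ include $l$ and lie in
$\Omega_i\setminus J$. There are at most $s-|J|$ of them, so they are exactly
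the indices for which the user votes. If $m$ users are good, then $l$ receives
at least $m$ votes, and an index outside $\Omega_c$ receives at most
$\gamma K+(K-m)$. A wrong index can thus win at $J$ only if $m\le(1+\gamma)K/2$.
This has probability at most
\[
\sum_{t\le(1+\gamma)K/2}\binom Kt(1-p)^tp^{K-t}.
\]
The first error of Step 2 must occur at one of these sets $J$, and there are at
most $\sum_{t<s_c}\binom st\le c_0$ of them. The union bound proves the theorem.
\hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:sep}}\label{app:sep}

We use two standard facts. First, for disjoint sets $V,V'$ with $|V|\le s$,
\begin{equation}\label{eq:rip}
\|\bX_V^\dagger\|^2=\|(\bX_V^H\bX_V)^{-1}\|\le\frac1{1-\delta},\qquad
\|\bX_V^H\bX_{V'}\|\le\delta_{|V|+|V'|},\qquad
\|\bX_V^\dagger\bX_{V'}\|\le\frac{\delta_{|V|+|V'|}}{1-\delta}
\end{equation}
(see \cite{NT}). The first bound follows from the definition of $\delta$. The
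second holds because $\bX_V^H\bX_{V'}$ is a block of
$\bX_{V\cup V'}^H\bX_{V\cup V'}-\bI$, and the third follows by multiplication.

Second, we have Chernoff's bounds with a factor $2/3$:
\begin{equation}\label{eq:tail}
\Pr(G_n\ge nx)\le\tfrac23e^{-nf(x)}\quad(x>1),\qquad
\Pr(G_n\le nx)\le\tfrac23e^{-nf(x)}\quad(0<x<1).
\end{equation}
To check them, let $h_n$ be the density of $G_n$. The density of $G_n/x$ is
$x^ne^{-(x-1)u}h_n(u)$, which is at most $e^{-nf(x)}h_n(u)$ on the relevant side
of $u=n$. Each side has mass at most $2/3$, since $\Pr(G_n>n)$ increases from
$1/e$ to its central limit $1/2$ (cf.\ \cite{Te}). Indeed, its increments are
$h_{n+1}(n)-\int_n^{n+1}h_{n+1}\ge0$, as $h_{n+1}$ peaks at $n$.

Since $\|\bW_i\|_F^2\sim\sigma^2G_{NT}$, the first claim of the lemma is
\eqref{eq:tail} with $n=NT$ and $x=\eta_2$.

\emph{The correct index.} The vector $\bQ_J\bx_l$ is a combination of at most
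$s$ columns of $\bX$ in which $\bx_l$ has coefficient one. Hence
$\bx_l^H\bQ_J\bx_l=\|\bQ_J\bx_l\|^2\ge1-\delta\ge a>0$. The $N$ entries of
$\bx_l^H\bQ_J\bY_i$ are i.i.d.\ centered complex Gaussians. Row $l$ of $\bH_i$
alone contributes variance at least $a^2$, and the other rows and the noise only
add to it. Thus
\[
\Pr(S_{il}(J)\le\tau)\le\Pr(G_N\le N/\theta)\le\tfrac23e^{-Nf(1/\theta)}.
\]

\emph{The incorrect indices.} Let $j\notin\Omega_i$ and $V=\Omega_i\setminus J$.
As in \cite{RL}, \eqref{eq:rip} gives
\[
\|\bx_j^H\bQ_J\bX_V\|
\le\|\bx_j^H\bX_V\|+\|\bx_j^H\bX_J\|\,\|\bX_J^\dagger\bX_V\|
\le\delta_{s+1}\Bigl(1+\frac{\delta}{1-\delta}\Bigr)=b .
\]
So $\bx_j^H\bQ_J\bX\bH_i$ has i.i.d.\ centered complex Gaussian entries of
variance at most $b^2$. On $\mathcal N_i$, the noise changes the score by less
than $\nu$. Thus
\[
\Pr\bigl(\mathcal N_i,\ S_{ij}(J)\ge\tau\bigr)\le\Pr(G_N\ge N\theta)
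\le\tfrac23e^{-Nf(\theta)}.
\]
Adding the bounds for $l$ and for all $j\notin\Omega_i$ gives the second claim.
\hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:i}}\label{app:i}

Since $\theta(b+2\nu)\le a$, Lemma~\ref{lem:sep} allows $\tau=a/\sqrt\theta$.
There are at most $c_i$ sets $J\subsetneq\Omega_i$ with $|J|\ge s_c$. For each,
fix $l_J\in\Omega_i\setminus J$. Except with probability at most
$\frac23(c_iq+q_0)$, the event $\mathcal N_i$ and all the events
$\mathcal E_i(J,l_J,\tau)$ occur. Suppose that they do, and that $\Theta_c$
occurs, so that Step 3 starts from $s_c$ elements of $\Omega_i$.

At any $J\subsetneq\Omega_i$ reached, the score of $l_J$ exceeds $\tau\ge\nu$.
Consequently
\[
\|\bQ_J\bY_i\|_F^2>\frac{N\nu^2}{1+\delta_1}=\frac{\eta_2MN}{P},
\]
and the loop continues. That score also exceeds every score outside
$\Omega_i\setminus J$, so the added index is correct. When $J=\Omega_i$, the
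residual is $\bQ_J\bW_i$, and the loop stops by $\mathcal N_i$. Hence $\Theta_i$
occurs. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Condition on arbitrary supports and drop the index $i$. Write
\[
k=|\Omega|,\qquad r=\|\bH\|_F,\qquad
Z=\max_{|V|\le s}\|\bX_V^\dagger\bW\|_F,\qquad z=\frac Zr,\qquad
\ts=\frac{\sigma}{\sqrt{1-\delta}},\qquad \mu=\theta\lambda^2\ge1 .
\]
Then $r^2\sim G_{kN}$ is independent of $\bW$. With
$g=\E G_N^{-1/2}=\Gamma(N-\frac12)/\Gamma(N)$, we have $B=\ts\sqrt{sN}\,g$.
Convexity of $t^{-1/2}$ gives $\E r^{-1}\le g/\sqrt k$ and
$1\le\sqrt N g\le\sqrt\pi$. Also $1\le\lambda\le1/(1-\delta)$ and
$\lambda\ts\sqrt T\le\nu/(1-\delta)$, so the first entry of $\theta$ yields
\begin{equation}\label{eq:small}
\sqrt\mu\,\bigl(b+2\ts\sqrt T\bigr)\le\frac{\theta(b+2\nu)}{1-\delta}\le1 .
\end{equation}

Let $D=\Omega\setminus\Omega^e$ and $y=\|\bX_{\Omega^e}^\dagger\bX_D\|$. The
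matrix $\bH^e-\bH$ equals $-\bH^D$ on $D$, equals
$\bX_{\Omega^e}^\dagger(\bX_D\bH^D+\bW)$ on $\Omega^e$, and vanishes elsewhere.
However $\Omega^e$ was selected,
\begin{equation}\label{eq:det}
e\le\sqrt{1+(y+z)^2}\le y+\sqrt{1+z^2}.
\end{equation}

\emph{The noise.} Each $\xi_j=\|\bx_j^H\bW\|^2/(\sigma^2\|\bx_j\|^2)$ is
distributed as $G_N$. The usual exponential-moment bound for a maximum
\cite[Sec.~2.5]{BLM}, that is, Jensen's inequality, gives
\[
\exp\Bigl(\bigl(1-\tfrac1\theta\bigr)\E\max_j\xi_j\Bigr)
\le\sum_j\E\exp\Bigl(\bigl(1-\tfrac1\theta\bigr)\xi_j\Bigr)
=M\theta^N\le\exp\bigl(N(\theta-1)\bigr),
\]
where the last step is $M\exp(-Nf(\theta))\le p<1$. So $\E\max_j\xi_j\le N\theta$.
By \eqref{eq:rip}, $Z^2$ is at most both $\|\bW\|_F^2/(1-\delta)$ and
$s\max_j\|\bx_j^H\bW\|^2/(1-\delta)^2$. With \eqref{eq:small}, this gives
\begin{equation}\label{eq:Z}
\E Z^2\le\ts^2N\min(T,s\mu)\le\ts^2N\sqrt{Ts\mu}\le\tfrac12\ts N\sqrt s .
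\end{equation}

\emph{Supports outside $\Lambda$.} We show that $\E e\le B+1+\lambda$.
If $k\le\mu$, applying \eqref{eq:rip} to each column of $\bX_D$ gives
$y\le b\sqrt\mu$, and \eqref{eq:Z} gives $\E z\le2\ts\sqrt T$. By \eqref{eq:det}
and \eqref{eq:small}, $\E e\le2\le1+\lambda$. If $k>\mu$, then \eqref{eq:Z} gives
$\E z\le B$, and we use
\[
e\le1+\frac{\|\bH^e\|_F}{r}\le1+\frac{\|\bX\bH\|_F}{r\sqrt{1-\delta}}+z .
\]
Since $\bH^\Omega/r$ is uniform on a sphere,
$\E(\|\bX\bH\|_F^2/r^2)=\|\bX_\Omega\|_F^2/k\le1+\delta_1$. The middle term
therefore has mean at most $\lambda$, as required.

As $\Pr(\overline\Lambda)<\varepsilon$, it remains to bound $\E(e\mid\Lambda)$ by
$B+C_i+E_i$ for \eqref{eq:exact}, and by $B+\kappa(U_c+U_i)$ for
\eqref{eq:closed}.

\emph{Supports in $\Lambda$.} Let $F=\{\Omega^e\ne\Omega\}$. Outside $F$, the
error equals $\|\bX_\Omega^\dagger\bW\|_F/r$, a variable of mean at most
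$\ts\sqrt{kN}\cdot g/\sqrt k=B/\sqrt s$. On $F$ we use \eqref{eq:det}, where
$y\le\kappa-1$ by \eqref{eq:rip}. Hence
\begin{equation}\label{eq:split}
\E e\le\frac{B}{\sqrt s}+\kappa\Pr(F)+R,\qquad
R=\E\Bigl[1_F\bigl(\sqrt{1+z^2}-1\bigr)\Bigr].
\end{equation}
Moreover,
\begin{equation}\label{eq:F}
\Pr(F\mid\Lambda)\le\Pr(\overline{\Theta_c}\mid\Lambda)
+\Pr(\Theta_c\setminus\Theta_i\mid\Lambda)\le(C_i+E_i)/\kappa .
\end{equation}
If $k\ge2$, then $s\ge2$ and $\E r^{-2}=1/(kN-1)\le1/N$. By \eqref{eq:Z},
$R\le\frac12\E z^2\le\frac14\ts\sqrt s\le B/4$. Since $1/\sqrt2+1/4<1$,
averaging \eqref{eq:split} over the supports proves \eqref{eq:exact}.

For \eqref{eq:closed}, where $k=1$ is allowed, use instead
$R\le\frac12\Pr(F)+\E(z-1)_+$. Put $t=1/(2\ts^2T)=2\eta_2\vartheta$. Since
$Z^2\le\|\bW\|_F^2/(1-\delta)\sim\ts^2G_{NT}$, Markov's inequality gives
\[
\Pr(z>u)\le\E\exp(tZ^2-tu^2r^2)
\le\Bigl(1-\frac1{2T}\Bigr)^{-NT}(1+tu^2)^{-N}
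\le\Bigl(\frac{2}{tu^2}\Bigr)^N\le(\vartheta u^2)^{-N}.
\]
Integrating over $u\ge1$ gives
$\E(z-1)_+\le\vartheta^{-N}\le\exp(-Nf(1/\vartheta))$. The last step uses
$\vartheta>1$, which follows from $2\nu<a\le1-\delta$. Now average
\eqref{eq:split}, and insert Theorems~\ref{thm:c} and~\ref{thm:i} into the first
inequality of \eqref{eq:F}:
\[
\E(e\mid\Lambda)\le
B+\tfrac32\kappa\Bigl(\tfrac12U_c+\tfrac23(c_iq+q_0)\Bigr)
+\exp\bigl(-Nf(1/\vartheta)\bigr)\le B+\kappa(U_c+U_i).
\]
This proves \eqref{eq:closed}. \hfill\IEEEQED

\end{document}
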